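# Optimal Mistake Bounds for Online Multiview Classification with Quadratic Spectral Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification of $d\times K$ matrices whose columns are views of one example. For even $p$, the Schatten $p$-norm matrix Perceptron of Cavallanti, Cesa-Bianchi and Gentile makes at most $(p-1)R^2$ mistakes, where $1/R$ is the normalized margin averaged over the views. We find the optimal replacement for the factor $p-1$, up to absolute constants, for every quadratic (that is, 2-convex) unitarily invariant norm. It is an explicit dilation index, which depends on the margin as well as on the norm. The characterization holds when $R\ge42$ and $\ln\min\{d,K\}\le R^2\le\max\{d,K\}$. One algorithm attains it for all these norms at once, knowing neither the norm nor the margin. That algorithm is not known to be efficient. For a given Schatten norm with $p\in[2,\infty]$ and a given bound on the instances, we attain the optimal factor $\min\{p,\ln(2+\min\{d,K\}/R)\}$ in randomized polynomial time. Both upper bounds extend to nonseparable data through the hinge loss.

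## 1 Introduction

When several linear classifiers are learned together, their relatedness can be expressed through the singular values of the matrix that they form. Each choice of a spectral norm [3] then defines an online learning problem. In this paper we ask how the optimal number of mistakes depends on that choice.

Our starting point is the main result of Cavallanti, Cesa-Bianchi and Gentile [8, Theorem 10]. Let $p$ be an even integer with conjugate exponent $q$. Suppose the instance matrices have Schatten $p$-norm at most $\bar X$, and put $R=\bar X\|U\|_q/K$ for a reference matrix $U$. The number of mistakes of their matrix Perceptron satisfies
$$m\le \bar L+(p-1)R^2+R\sqrt{(p-1)\bar L},\tag{1}$$
where $\bar L$ is the cumulative hinge loss of $U$ averaged over the views. They give a template for other unitarily invariant norms, and they ask for lower bounds.

The factor $p-1$ is a smoothness constant. Kakade, Shalev-Shwartz and Tewari [14] used the inequalities of Ball, Carlen and Lieb [4] to cover all real $p\ge2$. With $r=\min\{d,K\}$, this gives the factor $O(\ln r)$ for the trace norm, which also appears in online learning of quantum states [1]. Refined regret bounds for that norm are given in [5, 13]. For more general norms, smoothness is studied in [23] and related to optimal regret in [22]. For the protocol with one task per trial, matching regret bounds in terms of task variance are proved in [9].

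A smoothness argument bounds the mistakes by $R^2$ times a factor that does not depend on $R$. The optimal factor does depend on $R$. We show that for a quadratic norm, in the range of $R$ given in the abstract, it has the following description. Take any spectrum that is constant on blocks of length about $R$. The factor is the number of times its multiplicities must be doubled before either its norm doubles or it no longer fits in dimension $r$.

In Section 3 we introduce an algorithm that aggregates quasi-additive learners, and we use it to improve (1) in polynomial time. Section 4 contains our main result, a mistake bound that holds for all quadratic norms simultaneously. Section 5 gives the matching lower bound, for sequences that are separable with respect to the average margin.

Several ingredients come from earlier work. The aggregation combines exponential weighting [24] with the dual analysis of [21]. The volume argument of Section 3 is the one used for universal portfolios [7, 10], whose implementation by sampling is due to [15]. Section 4 uses Gaussian perturbations in the manner of PAC-Bayesian margin bounds [16, 20], and a count of rounded spectra like the one in [2]. Our index is a finite version of the Boyd indices [17]. The lower bound starts from the Euclidean sections of the trace class found in [12].

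## 2 Learning protocol and notation

At time $t$ the learner receives $X_t=[x_{1,t},\dots,x_{K,t}]\in\mathbb R^{d\times K}$, predicts a sign, and observes $y_t\in\{-1,1\}$. The sequence is arbitrary. We write $\mathcal M$ for the set of mistaken trials, $m=|\mathcal M|$, and $r=\min\{d,K\}$. The loss of $U=[u_1,\dots,u_K]$ is
$$L(U)=\sum_{t\in\mathcal M}\Big[1-\frac{y_t}{K}\langle U,X_t\rangle\Big]_+,\qquad \langle U,X\rangle=\operatorname{tr}(U^\top X).$$
By convexity, $L(U)$ is at most the quantity $\bar L=\frac1K\sum_{t\in\mathcal M}\sum_i[1-y_tu_i^\top x_{i,t}]_+$ in (1).

Let $\sigma(X)$ be the nonincreasing vector of singular values of $X$, and let $\|X\|_p=\|\sigma(X)\|_p$. A *symmetric gauge* is a norm $f$ on $\mathbb R^r$ that is invariant under permutations and sign changes. We normalize it by $f(e_1)=1$. It defines the matrix norm $\|X\|_f=f(\sigma(X))$, whose dual is $\|\cdot\|_{f^*}$ for the dual gauge $f^*$. Vectors are padded with zeros as needed, so $f$ applies to any vector with at most $r$ nonzero entries.

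The gauge is *quadratic* if $f(x)^2=\nu(x_1^2,\dots,x_r^2)$ for some symmetric gauge $\nu$ [6, Ch. IV]. Examples are the $\ell_p$ norms with $2\le p\le\infty$ and the dual of the $k$-support norm [19]. All norms covered by (1) are quadratic.

Let $D_kx$ be the vector obtained by repeating each entry of $x$ exactly $k$ times. For $R\ge1$, let $n$ be the smallest power of two with $n\ge R$. The **dilation index** $\kappa_f(R)$ is the smallest integer $\kappa\ge1$ such that
$$f(D_{2^\kappa}z)>2f(z)\tag{2}$$
for every nonzero $z$ of the form $D_nx$ for which $D_{2^\kappa}z$ has at most $r$ nonzero entries. The condition is vacuous when $n2^\kappa>r$, so the index is well defined.

We use the following two published facts.

**Smoothness** [4, 14]. For real $p\in[2,\infty)$, the function $\Phi=\frac12\|\cdot\|_p^2$ is differentiable and
$$\Phi(V+X)\le\Phi(V)+\langle\nabla\Phi(V),X\rangle+\tfrac{p-1}{2}\|X\|_p^2.\tag{3}$$

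**Epstein's theorem** [11]. For fixed $V$ and real $a\ge2$, the map $\Gamma\mapsto\operatorname{tr}\big((V\Gamma^{2/a}V^\top)^{a/2}\big)=\|V\Gamma^{1/a}\|_a^a$ is concave on positive semidefinite matrices.

The constants $c,C$ and those implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 3 The aggregated quasi-additive algorithm

An *expert* consists of a rate $\eta\in(0,1)$, a real offset function $o(X)$, a feature map $\phi(X)$ into a Euclidean space, and a differentiable convex potential $\Psi$ on that space. We require $\Psi(0)=0$ and
$$\Psi(V+\alpha\phi(X))\le\Psi(V)+\alpha\langle\nabla\Psi(V),\phi(X)\rangle+\alpha^2/2\tag{4}$$
for all $V$, all real $\alpha$, and all instances $X$ that can occur. On a list of $m$ examples, the expert has dual value and score
$$F=\max_{\alpha\in[0,\eta]^m}\Big\{\sum_s\alpha_s\big(1-y_so(X_s)\big)-\Psi\Big(\sum_s\alpha_sy_s\phi(X_s)\Big)\Big\},\qquad S=\eta(1-\eta)m-F.$$

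> **Parameter:** a probability distribution $\pi$ over experts.
> **Initialization:** the list of stored examples is empty.
>
> For $t=1,2,\dots$
> 1. Receive $X_t$.
> 2. For $y=\pm1$, compute $Z(y)=\mathbb E_\pi e^{S}$ on the stored list extended by $(X_t,y)$.
> 3. Predict a label that maximizes $Z(y)$.
> 4. Receive $y_t$. If the prediction was wrong, store $(X_t,y_t)$.
>
> *Figure 1: The aggregated quasi-additive algorithm.*

Below, $\Psi^*$ denotes the convex conjugate of $\Psi$.

**Lemma 1** *Let $\varrho$ be any distribution over experts that share a rate $\eta$ and a feature space, and let $w$ be any point of that space. The algorithm of Figure 1 satisfies*
$$(1-\eta)m\le\sum_{t\in\mathcal M}\mathbb E_\varrho\Big[1-y_t\big(o(X_t)+\langle w,\phi(X_t)\rangle\big)\Big]_++\frac{\mathbb E_\varrho\Psi^*(w)+\mathrm{KL}(\varrho\|\pi)}{\eta}.$$

**Proof:** Fix an expert and a new instance $X$. Let $V$ be the argument of $\Psi$ at a current maximizer. Put $z=o(X)+\langle\nabla\Psi(V),\phi(X)\rangle$, and let $\bar z$ be $z$ clipped to $[-1,1]$. We may give the new example $(X,y)$ the coefficient $0$ or $\eta$, so (4) shows that $F$ increases by at least
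$$\max\{0,\ \eta(1-yz)-\eta^2/2\}\ge\eta(1-y\bar z)-\eta^2/2.$$
Hence $S$ increases by at most $\eta y\bar z-\eta^2/2$.

Let $Z$ be the current value of $\mathbb E_\pi e^S$. Since $\cosh\eta\le e^{\eta^2/2}$, we have $Z(1)+Z(-1)\le2Z$. A mistake replaces $Z$ by the smaller of these two numbers, so $Z\le1$ at all times. The variational formula for relative entropy now gives $\mathbb E_\varrho S\le\mathrm{KL}(\varrho\|\pi)$.

Finally, $-\Psi(V)\le\Psi^*(w)-\langle w,V\rangle$ implies
$$F\le\Psi^*(w)+\eta\sum_{t\in\mathcal M}\big[1-y_t(o(X_t)+\langle w,\phi(X_t)\rangle)\big]_+.$$
Substituting this into the definition of $S$ proves the lemma. ∎

### 3.1 Schatten norms

**Theorem 2** *Let $p\in[2,\infty]$, with conjugate exponent $q$, and let $\bar X>0$. There is a prior $\pi$ with the following property. On every sequence with $\|X_t\|_p\le\bar X$, for all $U$, all $R\ge\max\{1,\bar X\|U\|_q/K\}$ and all $\beta\in(0,1]$,*
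$$m\le(1+\beta)L(U)+\frac C\beta\Big(B+\ln\ln\frac3\beta\Big),\qquad B=R^2\min\Big\{p,\ \ln\Big(2+\frac rR\Big)\Big\}.$$
*A randomized implementation satisfies this bound with probability $1-\delta$. At trial $t$ it uses a number of real arithmetic operations polynomial in $d,K,t$ and $\ln(1/\delta)$.*

**Remark** Optimizing $\beta$ gives $m\le L+O(B'+\sqrt{B'L})$, where $L=L(U)$ and $B'=B+\ln\ln(3+L)$. Apart from the constant and the iterated logarithm, this is (1) with $p-1$ replaced by $\min\{p,\ln(2+r/R)\}$. For $R\ge r$ the new factor is bounded, whatever the value of $p$.

**Proof of Theorem 2:** Put $W=\bar XU/K$ and rescale the instances so that $\|X_t\|_p\le1$. Transposing all matrices if necessary, assume that they have $r$ columns. Every expert has $o=0$ and $\phi(X)=X$.

For an integer $2\le a\le p$, define $s$ by $1/s=1/a-1/p$, and set
$$\mathcal G_a=\{\Gamma\succeq0:\|\Gamma\|_{s/a}\le1\},\qquad\Psi_\Gamma(V)=\frac{\|V\Gamma^{1/a}\|_a^2}{2(a-1)}.$$
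Since $s\ge a$, the set $\mathcal G_a$ is a convex body of dimension $r(r+1)/2\le r^2$. For $\Gamma\in\mathcal G_a$, Hölder's inequality gives $\|X_t\Gamma^{1/a}\|_a\le1$, so (3) implies (4).

The prior chooses $\eta=2^{-k}$, $k\ge1$, with probability $1/(k(k+1))$. It chooses an integer $2\le a\le\min\{p,4+2\ln r\}$ with probability proportional to $a^{-2}$, and then $\Gamma$ uniformly in $\mathcal G_a$. If $p<\infty$, then with probability $1/2$ it uses instead the potential $\|V\|_p^2/(2(p-1))$.

We may assume $W\ne0$. Let $v=\sigma(W)/\|W\|_q$. Define $\Gamma_*$ by letting $\Gamma_*^{1/a}$ have eigenvalues $v_j^{q/s}$ on the right singular vectors of $W$, with $\Gamma_*=I$ if $s=\infty$. Then $\Gamma_*\in\mathcal G_a$. If $a'$ is conjugate to $a$, then $1/q=1/a'+1/s$. Therefore $W=H\Gamma_*^{1/a}$ with $\|H\|_{a'}=\|W\|_q\le R$, and
$$\langle W,V\rangle\le R\,\|V\Gamma_*^{1/a}\|_a\quad\text{for all }V.$$

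Let $\varepsilon=\min\{1/2,R^2/r^2\}$, and take $\Gamma$ uniform on $\varepsilon\Gamma_*+(1-\varepsilon)\mathcal G_a$. Relative to the uniform law on $\mathcal G_a$, this law has relative entropy at most $r^2\ln\frac1{1-\varepsilon}\le2R^2$. For every such $\Gamma$, Epstein's theorem and nonnegativity give $\Psi_\Gamma\ge\varepsilon^{2/a}\Psi_{\Gamma_*}$. Hence
$$\Psi_\Gamma^*(W)\le\tfrac12(a-1)\varepsilon^{-2/a}R^2.$$

Set $a=\lceil2+\ln(1/\varepsilon)\rceil=O(\ln(2+r/R))$. If $a\le p$, the last bound is $O(aR^2)=O(B)$. If $a>p$, we use the unweighted potential, whose conjugate at $W$ is at most $(p-1)R^2/2=O(B)$.

Finally, choose $\eta=2^{-k}\in(\beta/4,\beta/2]$. The discrete choices add $O(B+\ln\ln(3/\beta))$ to the relative entropy, and Lemma 1 gives the mistake bound. The running time is established next. ∎

### 3.2 Implementation by log-concave integration

Let the experts with rate $2^{-k}$ ignore the first $k$ stored examples. This adds at most $k=O(1/\beta)$ to the mistake bound. At trial $t$, only $O(t\ln(2r))$ pairs $(k,a)$ then have nonzero scores.

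For each pair, Epstein's theorem shows that $\Psi_\Gamma(V)$ is concave in $\Gamma$. Thus $F$ is convex in $\Gamma$, and $e^S$ is log-concave on $\mathcal G_a$. Evaluating $S$ is a concave maximization over a cube, and $|S|\le t$. The body $\mathcal G_a$ contains the Frobenius ball of radius $1/(2r)$ about $I/(2r)$, and lies in the ball of radius $\sqrt r$ about the origin.

Under these conditions, the algorithm of [18] approximates the integral to relative error $\epsilon$, with failure probability $\delta'$, in time polynomial in the dimensions, $t$, $1/\epsilon$ and $\ln(1/\delta')$. When $j$ examples are stored, we estimate $Z(1)/Z(-1)$ within a factor $1+(j+2)^{-2}$, allowing failure probability $\delta/(t(t+1))$ at trial $t$. With probability $1-\delta$ we then have $Z\le\prod_{j\ge0}(1+(j+2)^{-2})<e$ throughout. This adds at most $1$ to the relative entropy in Lemma 1.

## 4 The extension to all quadratic norms

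We now state our main result. Its prior depends only on $d$ and $K$, so the norm may be chosen after the data have been seen.

**Theorem 3** *There is a prior $\pi$ with the following property. On every sequence, for every quadratic gauge $f$, every $\bar X\ge\max\{1,\max_t\|X_t\|_f\}$, every $U$, and every $R\ge\max\{1,\bar X\|U\|_{f^*}/K\}$, the algorithm of Figure 1 satisfies*
$$m\le2L(U)+C\Big(R^2\kappa_f(R)+\ln(2r\bar X)\Big).$$

**Remark** The index is easy to estimate from (2). Here are three examples, with $1\le k,N\le r$.

| Gauge $f(x)$ | Order of $\kappa_f(R)$ |
|---|---|
| $\Vert x\Vert_p$, $2\le p\le\infty$ | $\min\{p,\ln(2+r/R)\}$ |
| Euclidean norm of the $k$ largest entries in absolute value | $\ln(2+r/\max\{k,R\})$ |
| $\max\{\Vert x\Vert_\infty,\Vert x\Vert_2/\sqrt N\}$ | $\ln(2+N/R)$ |

The first line follows from $f(D_jz)=j^{1/p}f(z)$. In the other two, vectors of ones give the lower estimates. For the upper estimate in the second line, $D_8$ multiplies $f$ by $\sqrt8$ on vectors with at most $k/8$ nonzero entries. For the third line, use $f(z)\le\|z\|_2/\sqrt{\min\{n,N\}}$ for $z=D_nx$.

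The second line corresponds to spectral $k$-support regularization, where (1) can be far from optimal. Take $r=k^2$, instances with the spectra $e_1$ and $k^{-1/2}D_re_1$, and $\sigma(U)=KRk^{-1/2}D_ke_1$. For every $p$, the complexity term of (1) is at least $R^2\max\{k^{1-2/p},k^{2/p}\}\ge R^2\sqrt k$. Theorem 3 gives $O(R^2\ln(2k))$.

The proof cuts the reference matrix and the instances into spectral pieces. Most pairs of pieces are learned with Schatten potentials. Pairs in which both ranks are small are learned through the offset, at no logarithmic cost.

**Proof of Theorem 3:** Let $\kappa=\kappa_f(R)$ and $\Lambda=2^\kappa$. Let $n<2R$ be the power of two in the definition of $\kappa$. Divide the instances by the power of two $2^\tau\in[\bar X,2\bar X)$, and put $W=2^\tau U/K$. Then $\|X_t\|_f\le1$ and $\|W\|_{f^*}\le2R$. Fix a singular value decomposition $W=\sum_jw_j\xi_j\zeta_j^\top$ with $w=\sigma(W)$.

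*Step 1: cutting the reference matrix.* Let $G$ be the set of $\gamma\in\mathbb R_+^r$ such that $\sum_j\gamma_jx_j^2\le f(x)^2$ for all $x$. This set is compact, convex and permutation invariant. It lies in $[0,1]^r$ and contains $(1/r,\dots,1/r)$. Since $f$ is quadratic, $f(x)^2=\max_{\gamma\in G}\sum_j\gamma_jx_j^2$. By the minimax theorem,
$$f^*(w)^2=\sup_x\{2\langle w,x\rangle-f(x)^2\}=\min_{\gamma\in G}\sum_j\frac{w_j^2}{\gamma_j},$$
with $0/0=0$. Sort a minimizer and average it with $(1/r,\dots,1/r)$. This gives a nonincreasing $\gamma\in G$ with $\gamma_j\ge1/(2r)$ and $\sum_jw_j^2/\gamma_j\le8R^2$.

For $h=0,\dots,H=\lfloor\log_2(2r)\rfloor$, let $\theta_h=2^{-h}$ and $j_h=\#\{j:\gamma_j>\theta_h/2\}$. Put $j_{-1}=0$, and note that $j_H=r$. Let $W_h$ be the part of $W$ with indices in $(j_{h-1},j_h]$. These indices have $\gamma_j\le\theta_h$, so
$$W=\sum_hW_h,\qquad\sum_h\|W_h\|_2^2/\theta_h\le8R^2.\tag{5}$$

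Discard the blocks with $j_h=0$. Call $h$ *small* if $j_h<n$, and in that case put $k_h=j_h$. Otherwise call $h$ *large*, and let $k_h$ be $j_h$ rounded up to a power of two. In both cases $\operatorname{rank}W_h\le k_h\le2j_h$. For each $j$ we have $\sum_{h:j\le j_h}\theta_h\le4\gamma_j$. Hence every nonincreasing $z\in\mathbb R_+^r$ satisfies
$$\sum_h\theta_h\sum_{j\le k_h}z_j^2\le8f(z)^2.\tag{6}$$

The sequence $(k_h)$, with zeros for the discarded blocks, is nondecreasing and has length $H+1$. Its values lie in a fixed set of at most $n+H+1$ integers. Given $n$, there are therefore at most $2^{n+2H+2}$ possible sequences.

*Step 2: cutting an instance.* Fix a singular value decomposition of each instance $X$, and write $x=\sigma(X)$. Put
$$n_h=\max\{k_h,n\},\qquad b_h=\Big\lfloor\tfrac12\log_\Lambda\frac{n_h}{k_h}\Big\rfloor,\qquad N_h=n_h\Lambda^{b_h}.$$
Let $Y_h$ be the part of $X$ with indices at most $N_h$. For $i\ge b_h$ with $n_h\Lambda^i<r$, let $Y_{h,i}$ be the part with indices in $(n_h\Lambda^i,n_h\Lambda^{i+1}]$. Thus $X=Y_h+\sum_iY_{h,i}$ for every $h$.

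Set $p_i=3\kappa(i+1)$. Since $n_h/k_h<\Lambda^{2b_h+2}$ and $i\ge b_h$, the rank of $Y_{h,i}$ is at most $k_h\Lambda^{3(i+1)}=k_h2^{p_i}$. Consequently
$$k_h^{1-2/p_i}\|Y_{h,i}\|_{p_i}^2\le4k_hx_{n_h\Lambda^i}^2.$$

Define $z^{(i)}$ by $z^{(i)}_j=x_{\lceil j/n\rceil n\Lambda^i}$. This vector is constant on blocks of length $n$, and $D_{\Lambda^i}z^{(i)}\le x$ coordinatewise. In particular, this dilation has at most $r$ nonzero entries. If $\|X\|_f\le1$, then $i$ applications of (2) give $f(z^{(i)})\le2^{-i}$.

Since $n_h$ is a multiple of $n$, we have $z_j^{(i)}\ge x_{n_h\Lambda^i}$ for $j\le k_h$. Applying (6) to $z^{(i)}$ yields, for each $i$,
$$\sum_h\theta_hk_h^{1-2/p_i}\|Y_{h,i}\|_{p_i}^2\le32\cdot4^{-i}.$$
Large blocks have $N_h=k_h$, so (6) also controls their heads $Y_h$. Altogether, $\|X\|_f\le1$ implies
$$\sum_{h\text{ large}}\theta_h\|Y_h\|_2^2+\sum_{h,i}2^i\theta_hk_h^{1-2/p_i}\|Y_{h,i}\|_{p_i}^2\le72.\tag{7}$$

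*Step 3: the potential.* Let $\phi(X)$ be the tuple of the matrices $Y_h$, for large $h$, and of all the $Y_{h,i}$. If (7) fails, set $\phi(X)=0$ instead. On such tuples define
$$\Psi(V)=\frac1{144}\Big(\sum_{h\text{ large}}\theta_h\|V_h\|_2^2+\sum_{h,i}\frac{2^i\theta_hk_h^{1-2/p_i}}{p_i-1}\|V_{h,i}\|_{p_i}^2\Big).$$
By (3), condition (4) holds for every $X$. These objects depend only on the parameters $\tau,n,\kappa,(k_h)$, and they satisfy (4) for every value of those parameters.

Let $\mathbf W$ be the tuple with $W_h$ in every position belonging to block $h$. On the given sequence,
$$\langle W,X\rangle=\langle\mathbf W,\phi(X)\rangle+\sum_{h\text{ small}}\langle W_h,Y_h\rangle.\tag{8}$$
Let $q_i$ be conjugate to $p_i$. The rank bound gives $\|W_h\|_{q_i}^2\le k_h^{1-2/p_i}\|W_h\|_2^2$. By (5),
$$\Psi^*(\mathbf W)\le36\sum_h\frac{\|W_h\|_2^2}{\theta_h}\Big(1+\sum_{i\ge0}2^{-i}p_i\Big)=O(\kappa R^2).\tag{9}$$

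*Step 4: the offset.* It remains to account for the last sum in (8). In this step, $j$ ranges over the indices of the small blocks, and $h$ is the block with $k_{h-1}<j\le k_h$ (where $k_{-1}=0$). For each $j$, an expert carries a positive integer $\rho_j$ and vectors $g_j\in\mathbb R^d$, $g_j'\in\mathbb R^K$. Its offset is
$$o(X)=\sum_jc_j\,g_j^\top Y_hg_j',\qquad c_j=\frac{\sqrt{\theta_h}}{400\,\rho_j}.$$

We can now specify the prior. The rate is $\eta=1/4$. The positive integers $1+\tau$, $1+\log_2n$ and $\kappa$ are independent, and each takes the value $l$ with probability $2^{-l}$. The sequence $(k_h)$ is uniform among those counted in Step 1. The $\rho_j$ are independent with the same geometric law, and the $g_j,g_j'$ are independent standard Gaussian vectors. This prior does not involve $f$, $\bar X$ or $U$.

Under $\varrho$, the parameters $\tau,n,\kappa,(k_h)$ take the values constructed above, and
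$$\rho_j=\Big\lceil\sqrt{w_j^2/\theta_h+N_h}\,\Big\rceil.$$
The vectors are independent, with $g_j\sim\mathcal N(\mu_j\xi_j,I)$ and $g_j'\sim\mathcal N(\mu_j\zeta_j,I)$, where $\mu_j^2=w_j/c_j$. Then $\mathbb E_\varrho\,o(X)$ equals the last sum in (8). Moreover,
$$\operatorname{Var}_\varrho o(X)=\sum_jc_j^2\Big(\mu_j^2\|Y_h^\top\xi_j\|^2+\mu_j^2\|Y_h\zeta_j\|^2+\|Y_h\|_2^2\Big).$$

The choice of $\rho_j$ gives $c_j^2\mu_j^2\le\theta_h/400$ and $c_j^2\le\theta_h/(400N_h)$. Put $E_h=\sum_{l\le k_h}x_l^2$. A block has at most $k_h$ indices, and its singular vectors are orthonormal. By Ky Fan's maximum principle, the sums of $\|Y_h^\top\xi_j\|^2$ and of $\|Y_h\zeta_j\|^2$ over the block are each at most $E_h$. Also, $\|Y_h\|_2^2\le(N_h/k_h)E_h$. Using (6),
$$\operatorname{Var}_\varrho o(X)\le\frac3{400}\sum_h\theta_hE_h\le\frac{24}{400}<\frac1{16}.$$
Together with (8), this shows that the expected hinge losses in Lemma 1 sum to at most $L(U)+m/4$.

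*Step 5: the relative entropy.* For an index $j$ in a small block, $N_h\le n\sqrt{n/k_h}\le n^{3/2}j^{-1/2}$. All these indices are less than $n$, so the corresponding $N_h$ sum to at most $2n^2$. By (5),
$$\sum_j\rho_j^2\le4(8R^2+2n^2)=O(R^2).$$
The Gaussian vectors contribute $\sum_j\mu_j^2\le400\sum_j\rho_j^2$ to the relative entropy. The integers $\rho_j$ contribute at most $\sum_j\rho_j$. The remaining discrete parameters contribute $O(\tau+n+\kappa+H)$. Hence
$$\mathrm{KL}(\varrho\|\pi)=O\big(R^2+\kappa+\ln(2r\bar X)\big).$$
Lemma 1 and (9) now give
$$\tfrac34m\le L(U)+\tfrac14m+O\big(\kappa R^2+\ln(2r\bar X)\big),$$
which is the claimed bound. ∎

## 5 A matching lower bound

Call a sequence *$(f,R)$-separable* if $\|X_t\|_f\le1$ for all $t$, and some $U$ with $\|U\|_{f^*}\le KR$ satisfies $y_t\langle U,X_t\rangle/K\ge1$ for all $t$. Let $M_f(R)$ be the smallest worst-case number of mistakes of a deterministic learner on such sequences.

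**Theorem 4** *For every symmetric gauge $f$ and every $R\ge42$ with $R^2\le\max\{d,K\}$, we have $M_f(R)\ge cR^2\kappa_f(R)$. Randomized learners can be forced to make at least half of this number of mistakes in expectation.*

Combining Theorem 4 with Theorems 2 and 3 gives the characterization.

**Corollary 5** *If $f$ is quadratic, $R\ge42$ and $\ln r\le R^2\le\max\{d,K\}$, then*
$$M_f(R)=\Theta\big(R^2\kappa_f(R)\big).$$
*For the Schatten norms with $2\le p\le\infty$, the assumption $\ln r\le R^2$ can be dropped.*

**Remark** For general quadratic gauges, some lower bound on $R$ in terms of $r$ is needed. Let $f(x)^2=\max_kk^{-1/2}\sum_{j\le k}x_j^2$ for nonincreasing $x\ge0$. Then $f(D_jz)\ge j^{1/4}f(z)$, so $\kappa_f\le5$. Consider disjointly supported vectors, the $s$-th of which has $4^s$ entries equal to $2^{-s/2}$. There is room for $\Theta(\ln r)$ of them. Each has norm at least $1$, and every signed sum has norm at most $2$. A binary search among them, with diagonal instances, forces $\Omega(\ln\ln r)$ mistakes for any $R\ge2$.

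The proof of Theorem 4 uses two lemmas. The first is a consequence of the existence of large Euclidean sections of the trace class [12]. We include its standard proof.

**Lemma 6** *Let $1\le T\le n^2/500$. There are $n\times n$ matrices $G_1,\dots,G_T$ with $\|G_t\|_\infty\le1$ and the following property. For every $y\in\{-1,1\}^T$, some $A$ with $\|A\|_\infty\le1$ satisfies $y_t\langle A,G_t\rangle\ge n/(21\sqrt T)$ for all $t$.*

**Proof:** Start with independent standard Gaussian matrices $G_t$, and let $\mu=\mathbb E\|G_1\|_1$. We have $\mathbb E\|G_1\|_2^2=n^2$ and $\mathbb E\|G_1\|_4^4\le3n^3$, so Hölder's inequality gives $\mu\ge n^{3/2}/\sqrt3$.

Put $N(\alpha)=\|\sum_t\alpha_tG_t\|_1$. The trace norm is $\sqrt n$-Lipschitz in the Frobenius norm. By Gaussian concentration, a fixed unit vector $\alpha$ has $|N(\alpha)-\mu|>\mu/4$ with probability at most $2e^{-n^2/96}$. Also, $\|G_t\|_\infty>4\sqrt n$ has probability at most $e^{-2n}$.

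Take a $1/4$-net of the unit sphere with at most $9^T$ points. Since $2\cdot9^Te^{-n^2/96}+Te^{-2n}<1$, some realization avoids all these events, for every net point and every $t$. For this realization, the maximum of $N$ on the sphere is at most $5\mu/3$. Its minimum is therefore at least $3\mu/4-5\mu/12=\mu/3$.

Divide the matrices by $4\sqrt n$. Then $\|G_t\|_\infty\le1$ and $N(\alpha)\ge n\|\alpha\|_2/21$. By the minimax theorem, with $\lambda$ ranging over probability vectors,
$$\max_{\|A\|_\infty\le1}\min_ty_t\langle A,G_t\rangle=\min_\lambda\Big\|\sum_t\lambda_ty_tG_t\Big\|_1\ge\frac n{21\sqrt T}.\qquad∎$$

The second lemma repeats these queries in $\ell$ adaptive stages, with no loss of normalized margin.

**Lemma 7** *Let $n,T$ be as in Lemma 6, and let $\ell\ge0$. An adversary can present $\ell T$ square matrices $Q_t$ of order $n4^\ell$, each determined by the preceding labels and with $\|Q_t\|_\infty\le1$, such that the following holds. For every label sequence, there is an orthogonal projector $P$ of rank $n2^\ell$ with*
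$$y_t\langle P,Q_t\rangle\ge\frac{n2^\ell}{21\sqrt T}\quad\text{for all }t.$$

**Proof:** We prove a stronger statement by induction. All matrices are block diagonal, with blocks of order $n2^\ell$ indexed by $b\in\{-1,1\}^\ell$, and the blocks of $P$ satisfy $\sum_bP_b=I$. This identity implies the rank condition. For $\ell=0$, take $P=I$.

Let $\ell\ge1$. For $t\le T$, block $b$ of $Q_t$ is $b_1\widehat G_t$, where
$$\widehat G_t=\begin{pmatrix}0&G_t\\G_t^\top&0\end{pmatrix}\otimes I_{2^{\ell-1}}.$$
Once these $T$ labels are known, take $A$ from Lemma 6 and form its standard orthogonal dilation
$$J=\begin{pmatrix}(I-AA^\top)^{1/2}&A\\A^\top&-(I-A^\top A)^{1/2}\end{pmatrix}\otimes I_{2^{\ell-1}}.$$
The matrix $J$ is symmetric, $J^2=I$, and $\operatorname{tr}J=0$. So there are isometries $O_{\pm1}$ from $\mathbb R^{n2^{\ell-1}}$ onto its $\pm1$ eigenspaces.

Now run the strategy for $\ell-1$ stages, with query blocks $Q'_{t,b'}$ and final projector blocks $P'_{b'}$. For $b=(b_1,b')$, use
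$$Q_{T+t,b}=O_{b_1}Q'_{t,b'}O_{b_1}^\top,\qquad P_b=O_{b_1}P'_{b'}O_{b_1}^\top.$$
Then $\sum_bP_b=I$ and $\sum_bb_1P_b=J$. The first $T$ queries have $\langle P,Q_t\rangle=\langle J,\widehat G_t\rangle=2^\ell\langle A,G_t\rangle$. The later ones have $\langle P,Q_{T+t}\rangle=2\langle P',Q'_t\rangle$. Both satisfy the required inequality. ∎

**Proof of Theorem 4:** We describe adversaries for which every label sequence is $(f,R)$-separable. Such an adversary can contradict each prediction of a deterministic learner. With uniformly random labels, it makes any learner err on half of the trials in expectation.

First, present $\lfloor R^2\rfloor$ distinct matrix units that lie in a single column or a single row. The matrix $U=K\sum_ty_tX_t$ has rank one and $\|U\|_{f^*}\le KR$. This proves the theorem when $\kappa=\kappa_f(R)\le2$.

Suppose $\kappa\ge3$. Put $\ell=\lfloor(\kappa-1)/2\rfloor$ and $T=\lfloor(R/42)^2\rfloor$, so that $1\le T\le n^2/500$. Condition (2) fails for $\kappa-1\ge2\ell$. Hence there is a nonzero vector $x\ge0$, of length at most $r/(n4^\ell)$, with
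$$f(D_{n4^\ell}x)\le2f(D_nx).$$
Scale $x$ so that $f(D_nx)=1/2$. Take a dual vector that norms $D_nx$, restrict it to the support, and average it within each block. This gives $u\ge0$ with $f^*(D_nu)\le1$ and $n\langle u,x\rangle=1/2$.

With $Q_t$ and $P$ from Lemma 7, define
$$X_t=\operatorname{diag}(x)\otimes Q_t,\qquad U=KR\,2^{-\ell}\operatorname{diag}(u)\otimes P,$$
padded with zeros to size $d\times K$. Then $\|X_t\|_f\le f(D_{n4^\ell}x)\le1$. The singular values of $U/(KR)$ form the vector $2^{-\ell}D_{n2^\ell}u$. This is an average of $2^\ell$ rearrangements of $D_nu$, so $\|U\|_{f^*}\le KR$. Finally,
$$\frac{y_t\langle U,X_t\rangle}{K}\ge R\,2^{-\ell}\langle u,x\rangle\frac{n2^\ell}{21\sqrt T}=\frac R{42\sqrt T}\ge1.$$
The adversary lasts $\ell T\ge cR^2\kappa$ trials. ∎

## 6 Conclusions and open problems

For quadratic spectral norms, and for margins in the range of Corollary 5, the dilation index determines the optimal number of mistakes up to an absolute constant. A single algorithm attains this number for all such norms. For Schatten norms with $p\ge2$, it can be attained in randomized polynomial time.

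Several questions remain. The offsets of Section 4 are bilinear in the Gaussian parameters, so the integrals need not be log-concave, and we have no polynomial-time implementation of Theorem 3. Our lower bound concerns the average margin, which is all that the proof of (1) uses; requiring every view to have margin one might allow fewer mistakes. Finally, we do not have a characterization for nonquadratic gauges, or for general quadratic gauges when $R^2\kappa_f(R)$ is much smaller than $\ln r$.
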